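\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Exact Minimax Risk for Hermite Ridge Combinations:\\ An Arcsine Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ Gaussian variables is to be estimated from $n$ noisy values. It is a linear combination of Hermite ridge functions of degree $\ell$, whose inner and outer parameters have $\ell_1$ norms at most $v_0$ and $v_1$. For degrees of order $\log n$ or more, Klusowski and Barron gave a minimax lower bound in which the degree does not appear. We ask what the degree costs. For $\log n\lesssim\ell\le n^{o(1)}$ and large $d$, the minimax mean square error is shown to be $(1+o(1))\,v_1(H/(\kappa n))^{1/2}$. Here, with $a=\ell(v_0-1)^2$, the complexity $H$ is $2a\log(d/a)$ when $a\ll d$ and $d\log(a/d)$ when $a\gg d$. The factor $\kappa$ follows an arcsine law. It equals one until $\ell$ reaches $\frac14\log(n/(v_1^2H))$, and then decreases to zero. As a consequence, metric entropy does not give the rate for these nets when $\ell\gg\log n$. It is also shown that $\ell_1$ penalized least squares can be inconsistent for every choice of penalty. The analysis rests on a truncated but unbiased correlation statistic, and on a superposition code whose ridge functions have aligned tails.
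\end{abstract}

\section{Introduction}

A polynomial net is a single-hidden-layer network with a polynomial activation function. For Gaussian inputs the natural activation is the standardized Hermite polynomial
\[
\phi_\ell(z)=\tfrac{(-1)^\ell}{\sqrt{\ell!}}\,e^{z^2/2}\tfrac{d^\ell}{dz^\ell}e^{-z^2/2},
\]
which has mean square one at every degree. However, $\phi_\ell$ collects this mean square over the whole interval $|z|\le2\sqrt\ell$, while a Gaussian sample of size $n$ reaches only to about $\sqrt{2\log n}$. At high degree, most of the mean square of a ridge function lies where there are no data. We ask whether such a net can be estimated all the same, and what the degree costs.

Let $\Theta_v=\{\theta\in\mathbb R^d:\|\theta\|_2=1,\ \|\theta\|_1\le v\}$. Let $\F$ be the closure of the set of finite sums
\begin{equation}\label{eq:net}
f_c(x)=\textstyle\sum_\theta c_\theta\,\phi_\ell(\theta\cdot x),\qquad \theta\in\Theta_{v_0},
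\end{equation}
with $\|c\|_1\le v_1$. The value $v_0=\sqrt d$ leaves the directions unconstrained. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$, and $X\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$ are independent. Norms and inner products of functions are taken in $L_2$ of the Gaussian measure. The quantity of interest is
\[
R_{n,d}(\F)=\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2 .
\]

Klusowski and Barron \cite[Theorem 2]{KB17} constructed a packing set inside $\F$ and deduced that
\begin{equation}\label{eq:KB}
R_{n,d}(\F)\gtrsim\Big(\frac{v_0^2v_1^2\log(d/v_0^2)}{n}\Big)^{1/2},
\end{equation}
provided, roughly, that $\ell$ and $v_0^2\log(d/v_0^2)$ are at least of order $\log n$. They state this for a larger class, which allows arbitrary shifts. That class has infinite risk (see Section \ref{sec:ls}), so we work with $\F$.

We know of no upper bound to accompany \eqref{eq:KB}. The risk and entropy bounds of \cite{KB16,Bach,BK18,PN,SX} concern a fixed activation function on a bounded domain. Work on polynomial nets, such as \cite{HZC,OSSW,Kiz}, keeps the degree fixed and restricts the number of terms. Yang and Barron \cite{YB} characterize minimax rates by matching $n\epsilon^2$ with the metric entropy at scale $\epsilon$, but their upper bounds for regression use a uniform bound on the class, which $\F$ lacks. That Gaussian samples are poorly suited to Hermite least squares is familiar in numerical analysis, where the remedy is to change the design \cite{CM}. Here the design is given.

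This paper determines $R_{n,d}(\F)$ together with its constant. When $d\ge(\ell v_0^2)^2$, for instance, the order is
\begin{equation}\label{eq:order}
R_{n,d}(\F)\asymp\frac{\ell^{3/4}}{(\log n)^{1/4}}\Big(\frac{v_0^2v_1^2\log d}{n}\Big)^{1/2}.
\end{equation}
Of the factor that separates \eqref{eq:order} from \eqref{eq:KB}, a part $\ell^{1/2}$ is due to the size of the class. The remaining $(\ell/\log n)^{1/4}$ is due to the tails, and $L_2$ packing numbers cannot detect it.

Several ingredients come from earlier work. The model for an exact constant over an $\ell_1$ ball is Donoho and Johnstone \cite{DJ}, who treat an orthonormal dictionary in white noise. The constant $\sqrt{d\log\ell}$ for unconstrained directions is known from single-spike tensor models of large order \cite{PWB}. Our estimator minimizes an unbiased estimate of the loss over a convex hull, as in aggregation \cite{JN}, and it discretizes the inner parameters by Maurey sampling, as in \cite{KB16}. Our prior is a sparse superposition code \cite{JB}, and the fact that almost none of it can be decoded is an all-or-nothing statement in the sense of \cite{RXZ,NZ}. The new steps are a truncation that creates no bias, and an arrangement of the code that makes the truncated information useless to every estimator.

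\section{Results for polynomial nets}

Throughout, $n\to\infty$ and $d,\ell,v_0,v_1$ may depend on $n$. Put
\[
a=\ell(v_0-1)^2,\qquad
H=\begin{cases}2a\log(ed/a),&a\le d,\\ d\log(e^2a/d),&a>d,\end{cases}
\qquad N=\frac{n}{v_1^2H}.
\]
We assume that, for some fixed $c_0>0$,
\begin{equation}\label{eq:cond1}
2\le v_0\le\sqrt d,\qquad v_1\ge c_0,\qquad N\ge n^{c_0},\qquad c_0\log n\le\ell\le n^{o(1)}.
\end{equation}
We also need the dimension to be large, in the sense that
\begin{equation}\label{eq:cond2}
\Gamma:=\frac{v_0^2\log(ed/v_0^2)}{\log n}\to\infty\qquad\text{or}\qquad d\ge n .
\end{equation}
For unconstrained directions this says only that $d/\log n\to\infty$. Finally, let
\[
A(s)=\tfrac2\pi\arcsin(\min\{s,1\}),\qquad
\kappa_b=A\Big(\sqrt{\tfrac{b\log N}{4\ell}}\Big),\qquad \kappa=\kappa_1 .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond1} and \eqref{eq:cond2}. If $a/d\to0$ or $a/d\to\infty$, then
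\begin{equation}\label{eq:main}
R_{n,d}(\F)\sim R^*:=v_1\Big(\frac{H}{\kappa n}\Big)^{1/2}=(\kappa N)^{-1/2}.
\end{equation}
With no assumption on $a/d$, the ratio $R_{n,d}(\F)/R^*$ is bounded away from zero and infinity for large $n$.
\end{theorem}

For unconstrained directions the risk is thus asymptotic to $v_1(d\log\ell/(\kappa n))^{1/2}$. For fixed $v_0,v_1$, with $d=n$ and $\ell\sim t\log n$, it is asymptotic to
\[
v_1(v_0-1)\Big(\frac{2t}{A(1/(2\sqrt t))}\Big)^{1/2}\frac{\log n}{\sqrt n},
\]
which has a singularity at $t=1/4$.

In the proofs, $C$ denotes absolute constants, $Z$ is standard normal, and inequalities are asserted for large $n$. The conditions imply that $H\le n$, that $v_1^2\le n$, that $\log N\asymp\log n$, and that $\kappa_b\asymp((\log n)/\ell)^{1/2}=N^{o(1)}$ for fixed $b>0$. Since $A$ is Lipschitz on $[0,3/4]$ and H\"older of order $1/2$ on $[0,1]$, we also have
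\begin{equation}\label{eq:kappa}
\kappa_{1+\zeta}-\kappa_{1-\zeta}\le C\sqrt\zeta\,\kappa,\qquad 0<\zeta<1 .
\end{equation}

We use the following classical facts \cite{Sz,Ind}. For unit vectors $\theta,\theta'$ and orthonormal vectors $u,w$,
\begin{gather}
\langle\phi_j(\theta\cdot x),\phi_k(\theta'\cdot x)\rangle=\I\{j=k\}(\theta\cdot\theta')^j,\label{eq:orth}\\
\phi_\ell\big((\sqrt{1-t^2}\,u+tw)\cdot x\big)=\sum_{m=0}^\ell\beta_m\,\phi_{\ell-m}(u\cdot x)\phi_m(w\cdot x),\qquad
\beta_m=\tbinom\ell m^{1/2}t^m(1-t^2)^{\frac{\ell-m}2},\label{eq:add}\\
|\phi_j(z)|\le e^{z^2/4},\qquad \textstyle\sum_jr^j\phi_j^2(z)=(1-r^2)^{-1/2}e^{rz^2/(1+r)}\quad(0<r<1).\label{eq:point}
\end{gather}
Also $\phi_j'=\sqrt j\,\phi_{j-1}$ and $z\phi_j=\sqrt{j+1}\,\phi_{j+1}+\sqrt j\,\phi_{j-1}$. The standard inequalities for Gaussian and empirical processes used below are in \cite{LT,BLM}.

The proof of Theorem \ref{thm:main} needs two lemmas. The first is the source of the arcsine. Write $\chi_b(x)=\I\{x_1^2\le b\log N\}$.

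\begin{lemma}\label{lem:arcsine}
If $j\to\infty$ and $T\to\infty$, then $\E[\phi_j^2(Z)\I\{|Z|\le T\}]\sim A(T/(2\sqrt j))$. Moreover, if $b>0$ is fixed, $\ell/2\le j\le\ell$, and $\theta$ is a unit vector with $\|\theta-e_1\|_2\to0$, then
\[
\|\chi_b\,\phi_j(\theta\cdot x)\|^2\sim A\Big(\sqrt{\tfrac{b\log N}{4j}}\Big).
\]
\end{lemma}

\begin{proof}
Substitute $z=\sqrt{4j+2}\cos\varphi$ in the probability measure $\phi_j^2(z)\PP(Z\in dz)$. By the Plancherel--Rotach formula \cite[Theorem 8.22.9]{Sz}, its density in $\varphi$ is
\[
\tfrac2\pi\sin^2\big[(\tfrac j2+\tfrac14)(\sin2\varphi-2\varphi)+\tfrac{3\pi}4\big]+O(1/j),
\]
uniformly on compact subsets of $(0,\pi)$. The phase has derivative $-(2j+1)\sin^2\varphi$. An integration by parts therefore shows that an interval $I$ in such a subset has mass $|I|/\pi+O(1/j)$. This proves the first claim when $T/(2\sqrt j)$ stays below a constant less than one. The remaining case follows by monotonicity in $T$.

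For the second claim, put $T^2=b\log N$ and $t^2=1-\theta_1^2\to0$. The first coordinate of $X$ is $\theta_1Z+tZ'$, where $Z=\theta\cdot X$ and $Z'$ is an independent standard normal. The event $t|Z'|>\sqrt t\,T$ has probability at most $e^{-T^2/(2t)}=o(\kappa)$. Off this event, the set where $\chi_b=1$ lies between two sets of the form $|Z|\le(1\pm o(1))T$, and the first claim applies.
\end{proof}

For an integer $K$, let $\Lambda_K(v)=\{vz/K:z\in\mathbb Z^d,\ \|z\|_1\le K\}$. This set has at most $\binom{2d+K}K$ points. If $\|\theta\|_1\le v$, average $K$ independent draws from $\{0,\pm ve_1,\dots,\pm ve_d\}$, each with mean $\theta$. This gives a random $U\in\Lambda_K(v)$ with
\begin{equation}\label{eq:maurey}
\E U=\theta,\qquad\E\|U-\theta\|_2^2\le v^2/K .
\end{equation}

\begin{lemma}\label{lem:width}
Let $v\sim v_0$. Let $G_\theta$ be a centered Gaussian process on a finite subset of $\Theta_v$, with variances at most one and $\E(G_\theta-G_{\theta'})^2\le(1+o(1))\ell\|\theta-\theta'\|_2^2$. Then $\E\max|G_\theta|\le w_n\sqrt H$, where $1\le w_n=O(1)$, and $w_n\to1$ if $a/d\to0$ or $a/d\to\infty$.
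\end{lemma}

\begin{proof}
Partition the index set into $M$ cells, each with a center $u$, and let $W\sim N(0,I_d)$. Gaussian concentration across the cells and the Sudakov--Fernique inequality within each cell give
\begin{equation}\label{eq:cells}
\E\max|G_\theta|\le\sqrt{2\log(2M)}+(1+o(1))\sqrt\ell\,\max_{\rm cells}\E\max_{\theta\in\rm cell}W\cdot(\theta-u).
\end{equation}
By passing to subsequences, it suffices to treat two cases.

If $a/d$ is bounded below, round $\theta$ toward zero on the grid $(\ell d)^{-1/2}\mathbb Z^d$. There are at most $2^d\binom{d+K}d$ integer vectors with $\ell_1$ norm at most $K$. Hence $M\le(2e(1+v\sqrt{\ell/d}))^d$, and $2\log(2M)\le d\log(1+a/d)+Cd$. Since $\|\theta-u\|_2\le\ell^{-1/2}$, the second term of \eqref{eq:cells} is $O(\sqrt d)$. This proves the lemma in this case.

If $a/d\to0$, fix $\eta>0$ and take the centers from $\Lambda_K(v)$ with $K=\lceil\eta a\rceil$. Then $2\log(2M)\le(\eta+o(1))H$. By \eqref{eq:maurey} the cells can be given radius $r=v/\sqrt K\to0$. Let $S$ be the support of $u$. Within the cell, $\|\theta_{S^c}\|_2\le r$. Hence $\|\theta_S\|_1\ge\|\theta_S\|_2\ge1-r$ and $\|\theta_{S^c}\|_1\le v-1+r$. For $t=\sqrt{2\log(d/a)}$ it follows that
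\[
W\cdot(\theta-u)\le r\|W_S\|_2+t(v-1+r)+r\big(\textstyle\sum_j(|W_j|-t)_+^2\big)^{1/2}.
\]
Because $\E(|Z|-t)_+^2\le e^{-t^2/2}$, the right side has mean at most $r\sqrt K+t(v-1+r)+r\sqrt a\sim t(v_0-1)$. So the second term of \eqref{eq:cells} is at most $(1+o(1))\sqrt H$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Fix $\epsilon\in(0,1/2)$.

\medskip\noindent\emph{A finite dictionary.}
Put $Q=v_1N^{1/4+\epsilon/8}$ and $K=\lceil aQ\rceil$, and let
\[
\Theta'=\{u/\|u\|_2:\ u\in\Lambda_K(v_0),\ \|u\|_2\ge1-\ell^{-1/2}\}.
\]
Then $\Theta'\subset\Theta_v$ for some $v\sim v_0$. The function $K\log(1+2d/K)+2d\log(1+K/(2d))$ is an upper bound for $\log\binom{2d+K}K$. It is concave in $K$, vanishes at zero, and is at most $CH$ at $K=a$. Hence
\begin{equation}\label{eq:card}
\log(2\#\Theta')\le CQH .
\end{equation}
Let $\F'$ consist of the sums $f_c$ with directions in $\Theta'$ and $\|c\|_1\le v_1$.

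Take $\theta\in\Theta_{v_0}$ and $u\in\Lambda_K(v_0)$. Let $r=\|u-\theta\|_2$, and let $y$ be the component of $u$ orthogonal to $\theta$. Put $\Phi_u=\phi_\ell(u\cdot x/\|u\|_2)$ if $r\le\ell^{-1/2}$, and $\Phi_u=0$ otherwise. We claim that
\[
\|\Phi_u-\phi_\ell(\theta\cdot x)-\sqrt\ell\,\phi_{\ell-1}(\theta\cdot x)\,y\cdot x\|\le C\ell r^2 .
\]
For $r>\ell^{-1/2}$ the left side is at most $1+\sqrt\ell\,r$, which suffices. Otherwise apply \eqref{eq:add} with $t=\|y\|_2/\|u\|_2=\|y\|_2+O(r^2)$. It gives $\beta_0=1+O(\ell r^2)$, $\beta_1=\sqrt\ell\|y\|_2+O(\ell r^2)$ and $\sum_{m\ge2}\beta_m^2\le\ell^2t^4$, as needed.

Now average over $u=U$ from \eqref{eq:maurey}. The term in $y$ has mean zero, so $\|\E\Phi_U-\phi_\ell(\theta\cdot x)\|\le C/Q$. Thus the projection $f^*=f_{c^*}$ of any $f\in\F$ onto the convex set $\F'$ satisfies
\begin{equation}\label{eq:bias}
\|f-f^*\|^2\le Cv_1^2/Q^2=o(N^{-1/2}).
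\end{equation}

\medskip\noindent\emph{An unbiased truncated statistic.}
Fix $b\in(0,1-\epsilon]$ and put $T^2=b\log N$. Let
\[
\bar\chi(z)=\min\{1,(T-|z|)_+\},\qquad g=\phi_\ell\bar\chi\big/\E[\phi_\ell^2(Z)\bar\chi(Z)].
\]
Lemma \ref{lem:arcsine} and \eqref{eq:point} give
\begin{equation}\label{eq:g}
\|g\|^2\sim1/\kappa_b,\qquad\|g\|_\infty+\|g'\|_\infty\le N^{b/4+o(1)}.
\end{equation}
The identity $\langle\phi_\ell',h'\rangle=\ell\langle\phi_\ell,h\rangle$, applied to $h=\phi_\ell\bar\chi^2$, yields $\|(\phi_\ell\bar\chi)'\|^2=\ell\|\phi_\ell\bar\chi\|^2+\|\phi_\ell\bar\chi'\|^2$. Hence $\|g'\|^2\le(\ell+2)\|g\|^2$. Expand $g=\sum g_j\phi_j$. Since $\sum jg_j^2=\|g'\|^2$, and $1-q^j\le j(1-q)$ for $|q|\le1$, we get from \eqref{eq:orth}
\begin{equation}\label{eq:incr}
\|g(\theta\cdot x)-g(\theta'\cdot x)\|^2=2\textstyle\sum_jg_j^2\big(1-(\theta\cdot\theta')^j\big)\le(\ell+2)\|g\|^2\|\theta-\theta'\|_2^2 .
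\end{equation}

Given a pilot function $f_0\in\F'$ and $m$ observations, where $n/\log n\le m\le n$, define
\[
S_\theta=\langle f_0,\phi_\ell(\theta\cdot x)\rangle+\frac1m\sum_{i=1}^m(Y_i-f_0(X_i))\,g(\theta\cdot X_i).
\]
The function $\Delta=f-f_0$ is a linear combination of Hermite ridge functions of the single degree $\ell$, and $g_\ell=1$. By \eqref{eq:orth}, $\langle\Delta,g(\theta\cdot x)\rangle=\langle\Delta,\phi_\ell(\theta\cdot x)\rangle$. So in spite of the truncation, $\xi_\theta=S_\theta-\langle f,\phi_\ell(\theta\cdot x)\rangle$ has mean exactly zero.

Let $\hat f=f_{\hat c}$, where $\hat c$ minimizes $\|f_c\|^2-2\sum_{\theta\in\Theta'}c_\theta S_\theta$ subject to $\|c\|_1\le v_1$. The first order conditions for $f^*$ and for $\hat c$ give, in turn,
\[
\|\hat f-f^*\|^2\le\langle\hat f-f,\hat f-f^*\rangle\le\textstyle\sum_\theta(\hat c_\theta-c^*_\theta)\xi_\theta .
\]
As $c^*$ is not random,
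\begin{equation}\label{eq:basic}
\E\|\hat f-f^*\|^2\le v_1\E\max_{\theta\in\Theta'}|\xi_\theta| .
\end{equation}
We split $\xi_\theta$ into the noise term $m^{-1}\sum\varepsilon_ig(\theta\cdot X_i)$ and the design term, which is the centered average of $\Delta(X_i)g(\theta\cdot X_i)$.

\medskip\noindent\emph{The noise term.}
Let $\mathcal G=\{\pm g(\theta\cdot x)/\|g\|:\theta\in\Theta'\}$. The squares of its members are bounded by $B=N^{b/2+o(1)}$. With $t=1/\log n$, put
\[
\gamma=\max_{h,h'\in\mathcal G}\Big\{\frac1m\sum_i(h-h')^2(X_i)-(1+t)\|h-h'\|^2\Big\}\ge0 .
\]
A random variable $V\in[0,1]$ satisfies $\E e^{tV}\le e^{t(1+t)\E V}$. Applying this to $V=(h-h')^2(X)/(4B)$ and summing over pairs gives $\E\gamma\le8B\log(\#\mathcal G)/(tm)$. By \eqref{eq:card},
\[
\E\gamma\cdot\log\#\mathcal G\le N^{b/2+o(1)}Q^2H^2/n\le N^{-\epsilon/4+o(1)}H=o(H).
\]

Let $G$ be a centered Gaussian process with covariance $\langle h,h'\rangle$, and let the $W_h$ be independent standard normals. Given the design, the increments of $m^{-1/2}\sum\varepsilon_ih(X_i)$ are dominated by those of $\sqrt{1+t}\,G(h)+\sqrt{\gamma/2}\,W_h$. So the Sudakov--Fernique inequality applies (compare \cite{Ch}). Together with \eqref{eq:incr} and Lemma \ref{lem:width}, it gives
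\[
\E\max_{h\in\mathcal G}m^{-1/2}\textstyle\sum_i\varepsilon_ih(X_i)\le\sqrt{1+t}\,w_n\sqrt H+(\E\gamma\cdot\log\#\mathcal G)^{1/2}=(1+o(1))w_n\sqrt H .
\]
By \eqref{eq:g}, the noise term contributes at most $(1+o(1))w_n(n/m)^{1/2}(\kappa_bN)^{-1/2}$ to \eqref{eq:basic}.

\medskip\noindent\emph{The design term.}
We may assume $\Delta\ne0$. Put $\tau=\|\Delta\|\sqrt{m/\log d}$ and $\bar\Delta=\Delta\I\{|\Delta|\le\tau\}$. The part $\Delta-\bar\Delta$ contributes at most $2\|g\|_\infty\|\Delta\|^2/\tau$ to the expected maximum. By symmetrization and contraction, the part $\bar\Delta$ contributes at most
\[
2\|g\|_\infty\|\Delta\|m^{-1/2}+4v\|g'\|_\infty\,\E\big\|m^{-1}\textstyle\sum_i\sigma_i\bar\Delta(X_i)X_i\big\|_\infty ,
\]
where the $\sigma_i$ are independent random signs.

The three term recurrence shows that $\|x_jh\|\le2\sqrt{k+1}\,\|h\|$ for polynomials $h$ of degree at most $k$. Iterating gives $\|x_j^p\Delta\|^2\le p!\,(4\ell+4)^p\|\Delta\|^2$. So for $p\ge2$, the $p$th absolute moment of $x_j\bar\Delta$ is at most
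\[
\tau^{p-2}\|\Delta\|\,\|x_j^p\Delta\|\le p!\,\tau^{p-2}(4\ell+4)^{p/2}\|\Delta\|^2 .
\]
Bernstein's maximal inequality then bounds the last expectation by
\[
C\sqrt\ell\,\big(\|\Delta\|\sqrt{(\log d)/m}+\tau(\log d)/m\big)=2C\|\Delta\|\sqrt{\ell(\log d)/m}.
\]
Finally, $v_0^2\log d\le CH\log n$. Indeed, if $a>d$ then $v_0^2\le d\le H\le n$. If $a\le d$ then $v_0^2\le a\le H\le n$, and $\log d=\log(d/a)+\log a$. By \eqref{eq:g} and $\ell=N^{o(1)}$, the design term contributes at most $N^{b/4-1/2+o(1)}\|\Delta\|$ to \eqref{eq:basic}.

\medskip\noindent\emph{Iteration.}
Combining these bounds with \eqref{eq:bias}, we have, uniformly in $f$ and $f_0$,
\begin{equation}\label{eq:step}
\E\|\hat f-f\|^2\le(1+o(1))\,w_n(n/m)^{1/2}(\kappa_bN)^{-1/2}+N^{b/4-1/2+o(1)}\|f-f_0\| .
\end{equation}
Start from $f_0=0$ and apply the procedure repeatedly with $b=\epsilon$. Each round uses $\lceil n/\log n\rceil$ fresh observations and takes the previous output as its pilot. The successive risks satisfy $r_0\le n$ and $r_{k+1}\le q(1+\sqrt{r_k})$, where $q=N^{-1/2+\epsilon/3}\le n^{-c_0/3}$. After a bounded number of rounds the risk is at most $2q$.

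Apply the procedure once more, with $b=1-\epsilon$, to the remaining $m\sim n$ observations. The last term of \eqref{eq:step} now has mean at most $N^{-1/2-\epsilon/12+o(1)}$. The risk is therefore at most $(1+o(1))w_n(\kappa_{1-\epsilon}N)^{-1/2}$. Let $\epsilon\to0$ and use \eqref{eq:kappa}.
\end{proof}

This estimator ignores the tail $|\theta\cdot x|>\sqrt{\log N}$ of each ridge function, although many observations fall there. To show that nothing is lost, we place all the directions near $e_1$. Their tails then coincide, and each term is masked there by the others.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose first that $a/d\to0$ or $a/d\to\infty$. Choose $\eta\to0$ so slowly that $1/\eta\le\min\{\log n,|\log(a/d)|\}$ and, unless $d\ge n$, also $\eta^3\Gamma\ge24$. Put $\delta=(\log(1/\eta))^{-1/4}$ and $J=\lceil2\delta^4\log n\rceil$. Then
\begin{equation}\label{eq:J}
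\delta\to0,\qquad\eta^J\le n^{-2},\qquad J=o(\log n),\qquad J=o(\ell\delta^2),\qquad\ell\delta^2\ge\sqrt\ell .
\end{equation}
Split the coordinates $2,\dots,d$ into a set $I_1$ of size $d_1=\lceil\eta d\rceil$ and a set $I_2$ of size $d_2\sim d$.

\medskip\noindent\emph{Aligned centers.}
There are $\lceil n/\log n\rceil$ vectors $u_k\in\Theta_{v_0}$, supported on $I_1$, with $|u_k\cdot u_{k'}|\le\eta$ for $k\ne k'$. If $d\ge n$, take coordinate vectors. Otherwise form $m=\min\{\lfloor v_0^2\rfloor,d_1\}$ disjoint groups of $q=\lfloor d_1/m\rfloor$ coordinates. Give each vector one entry $\pm m^{-1/2}$ in each group, with random place and sign.

Then $m\,u_k\cdot u_{k'}$ is a sum of $m$ independent variables, which equal $\pm1$ with probability $1/(2q)$ each and are otherwise zero. With $s=\frac12\log(eq)$, their log moment generating function at $\eta s$ is at most $\eta^2(\cosh s-1)/q\le\eta^2s/2$. Also $4ms\ge m\log(ed_1/m)\ge\eta\Gamma\log n$, because $\eta v_0^2\le m\le d_1$. So $\PP(|u_k\cdot u_{k'}|>\eta)\le2e^{-\eta^2ms/2}\le2n^{-3}$, and a union bound shows that the vectors exist.

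Define the centers
\[
\bar\theta_k=\sqrt{1-\delta^2}\,e_1+\delta u_k .
\]
Let $\Pi$ be the orthogonal projection that keeps the terms of a Hermite expansion with total degree at least $J$ in the variables of $I_1$. It commutes with multiplication by functions of the other variables. Suppose that $F$ and $F'$ depend on the variables of $I_1$ only through $u_k\cdot x$ and $u_{k'}\cdot x$ respectively, with $k\ne k'$. Expanding in these two linear forms and using \eqref{eq:orth} gives
\begin{equation}\label{eq:cross}
|\langle\Pi F,\Pi F'\rangle|\le\eta^J\|F\|\|F'\|\le n^{-2}\|F\|\|F'\| .
\end{equation}

\medskip\noindent\emph{The code.}
Around each center we build a random \emph{block} $F_k$. It is a net \eqref{eq:net} of outer norm one, and it has the form
\begin{equation}\label{eq:block}
F_k=\beta K^{-1/2}\textstyle\sum_j\sigma_jh_j+\rho_k .
\end{equation}
The sum runs over $K$ \emph{sections}. A section is a list of $M$ functions of norm one, $h_j$ is drawn uniformly from list $j$, and $\sigma_j$ is a random sign. All these choices are independent.

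If $a/d\to\infty$, take $K=\beta=1$ and $\rho_k=0$. Let $\mathcal Y$ be a maximal $1/(\eta\sqrt\ell)$-separated subset, in Euclidean distance, of the cube $\{y\in\mathbb R^{I_2}:\|y\|_\infty\le\eta(v_0-1)/d\}$. Comparing volumes gives $\#\mathcal Y\ge(\eta^2\sqrt{a/d}/C)^{d_2}$. After discarding points, we may assume that $M=\#\mathcal Y$ satisfies $2\log M\sim H$. The single section of block $k$ consists of
\[
\phi_\ell(\theta\cdot x),\qquad\theta=(1-\|y\|_2^2)^{1/2}\,\bar\theta_k+y,\quad y\in\mathcal Y .
\]
Here $\|y\|_2\le\eta$ and $\|\theta\|_1\le1+\delta v_0+\eta v_0\le v_0$. By \eqref{eq:orth}, distinct members have inner product between $0$ and $e^{-1/(2\eta^2)}$.

If $a/d\to0$, take $K=\lceil a/\eta\rceil$ disjoint groups of $M=\lfloor d_2/K\rfloor$ coordinates of $I_2$. Let $w=w_k$ have one entry $\pm K^{-1/2}$ in each group, with random place and sign. With $t=(v_0-1-\delta v_0)/\sqrt K$, the directions $\theta^\pm=\sqrt{1-t^2}\,\bar\theta_k\pm tw$ lie in $\Theta_{v_0}$. Put
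\[
F_k=\tfrac12\big[\phi_\ell(\theta^+\cdot x)-\phi_\ell(\theta^-\cdot x)\big]=\textstyle\sum_{m\ \rm odd}\beta_m\,\phi_{\ell-m}(\bar\theta_k\cdot x)\phi_m(w\cdot x).
\]
This has the form \eqref{eq:block} with $\beta=\beta_1$, so that $\beta^2\sim\ell t^2\sim a/K\sim\eta$. A section consists of the functions $x_i\phi_{\ell-1}(\bar\theta_k\cdot x)$ with $i$ in one group, and $\rho_k$ collects the terms with $m\ge3$. These terms remain orthogonal after multiplication by $\chi_2$, and $\beta_m^2\le(\ell t^2)^m/m!$. Using Lemma \ref{lem:arcsine} for $m\le\ell/2$, and the factorial for larger $m$, we find that $\|\rho_k\|^2=O(\eta^3)$ and $\|\chi_2\rho_k\|^2=O(\eta^3\kappa)$.

In both cases $M\to\infty$ and
\begin{equation}\label{eq:rate}
2\beta^2K\log M\sim H .
\end{equation}
Let $h$ be any member of a section. By \eqref{eq:add}, $\|h-\Pi h\|^2$ is the probability that a binomial variable with mean $(1+o(1))\ell\delta^2$ is less than $J$. By \eqref{eq:J} this is at most $e^{-\sqrt\ell/10}=o(\kappa)$. Lemma \ref{lem:arcsine} then gives, for fixed $b$,
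\begin{equation}\label{eq:atoms}
\|\Pi h\|^2\sim1,\qquad\|\chi_b\Pi h\|^2\sim\kappa_b .
\end{equation}
For distinct members $h,h'$ of one section, $\langle\Pi h,\Pi h'\rangle=o(1)$. For members of different sections,
\begin{equation}\label{eq:sections}
|\langle\Pi h,\Pi h'\rangle|\le n^{-2},\qquad|\langle\chi_b\Pi h,\Pi h'\rangle|\le n^{-2}.
\end{equation}
Across blocks this follows from \eqref{eq:cross}. Within a block both inner products vanish.

Fix $\epsilon\in(0,1)$ and let $p=\lceil v_1^2\beta^2/((1-\epsilon)R^*)\rceil$, which tends to infinity. Our prior on $\F$ is the law of $f=(v_1/p)\sum_{k\le p}F_k$. It has $L=pK$ sections, each with amplitude $\lambda=v_1\beta/(p\sqrt K)$. By \eqref{eq:rate},
\begin{equation}\label{eq:snr}
R:=L\lambda^2\sim(1-\epsilon)R^*,\qquad
\frac{n\kappa\lambda^2}2=\frac{n\kappa R^2}{2v_1^2\beta^2K}\sim(1-\epsilon)^2\log M .
\end{equation}
In particular $p\le L\le n\kappa R\le n/\log n$, so there are enough centers.

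Put $\psi_j=\sigma_j\Pi h_j$, and write $f=f^\circ+r$ with $f^\circ=\lambda\sum_{j\le L}\psi_j$. The contributions of the blocks to $r$ are independent and symmetric. The bounds on $\rho_k$ and on $h-\Pi h$ therefore give
\begin{equation}\label{eq:rem}
\E\|r\|^2=o(R),\qquad\E\|\chi_2r\|^2=o(\kappa R).
\end{equation}

We claim that any guesses $h'_1,\dots,h'_L$ based on the data, randomized or not, satisfy
\begin{equation}\label{eq:nothing}
\E\,\#\{j:h'_j=h_j\}=o(L).
\end{equation}
Fix $\alpha,\zeta\in(0,1)$ and let $s=\lceil\alpha L\rceil$. Call a point $x$ \emph{central} if $\chi_{1-\zeta}(x)=1$. For each set $S$ of $s$ sections, define a law $Q_S$ under which the code and the design keep their distribution, while the responses are conditionally independent with
\[
Y_i\sim N\big(\lambda\textstyle\sum_{j\notin S}\psi_j(X_i),\,1\big)\ \text{ if $X_i$ is central},\qquad
Y_i\sim N(0,\,1+V(X_i))\ \text{ otherwise}.
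\]
Here $V(x)$ is the prior mean of $f(x)^2$. Under $Q_S$ the data are independent of $(h_j)_{j\in S}$, so the guesses are all correct on $S$ with probability at most $M^{-s}$. The true joint law $P$ satisfies
\begin{equation}\label{eq:lr}
\log\frac{dP}{dQ_S}=\Xi+\tfrac12\|D_S\|_2^2+\textstyle\sum_{i\ \rm central}\varepsilon_iD_{S,i},
\end{equation}
where $D_{S,i}=\lambda\sum_{j\in S}\psi_j(X_i)+r(X_i)$ for central $X_i$. The term $\Xi$ is the log likelihood ratio of the other responses, and it does not depend on $S$.

\medskip\noindent\emph{The tails carry little information.}
A direct calculation gives $\E\Xi=\frac n2\E[(1-\chi_{1-\zeta}(X))\log(1+V(X))]$. Use $\log(1+V)\le V$ where $\chi_{1+\zeta}=1$, and $\log(1+V)\le\sqrt V$ elsewhere. By the independence of the signs, \eqref{eq:atoms} and \eqref{eq:rem},
\[
\E[(\chi_{1+\zeta}-\chi_{1-\zeta})V]\le2R(\kappa_{1+\zeta}-\kappa_{1-\zeta})+o(\kappa R).
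\]
By the Cauchy--Schwarz inequality and $\E V\sim R=N^{-1/2+o(1)}$,
\[
\E[(1-\chi_{1+\zeta})\sqrt V]\le(N^{-(1+\zeta)/2}\,\E V)^{1/2}=o(\kappa R).
\]
So \eqref{eq:kappa} and \eqref{eq:snr} give $\E\Xi\le C\sqrt\zeta\,L\log M$. Since $\E e^{-\Xi}=1$, the negative part of $\Xi$ has mean at most one. Markov's inequality yields
\begin{equation}\label{eq:tails}
P\big(\Xi>\tfrac\epsilon2s\log M\big)\le C\sqrt\zeta/(\alpha\epsilon).
\end{equation}

\medskip\noindent\emph{The central observations.}
Condition on the code. Consider the linear forms $u_k\cdot x$, together with the forms $y\cdot x/\|y\|_2$ for the selected nonzero $y$ in the first case, or the selected coordinates of $x$ in the second. There are at most $2L$ of them. Call $x$ \emph{typical} if all are at most $3\sqrt{\log n}$ in absolute value. With probability $1-o(1)$, every $X_i$ is typical.

Apart from a factor of one selected coordinate, $h_j$ is $\phi_{\ell'}(\theta\cdot x)$ with $\ell'\in\{\ell-1,\ell\}$. Let $k$ be its block, and let $\theta^\circ$ be the unit vector along the component of $\theta$ orthogonal to $u_k$. By \eqref{eq:add}, \eqref{eq:point} and the Cauchy--Schwarz inequality,
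\[
|\Pi\phi_{\ell'}(\theta\cdot x)|\le e^{(\theta\cdot x)^2/4}+e^{(\theta^\circ\cdot x)^2/4}\big(\textstyle\sum_{m<J}\phi_m^2(u_k\cdot x)\big)^{1/2}.
\]
At a typical central point, both $(\theta\cdot x)^2$ and $(\theta^\circ\cdot x)^2$ are at most $(1-\zeta+o(1))\log N$. By \eqref{eq:point}, the last sum is at most $\nu^{-J}(1-\nu^2)^{-1/2}n^{9\nu}$ for every $\nu\in(0,1)$, so it is $n^{o(1)}$. Hence $\psi_j^2(x)\le N^{(1-\zeta)/2+o(1)}$ at such points.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr} in the following form. Suppose that independent positive semidefinite $L\times L$ matrices have norm at most $B$, and that the mean of their sum has norm at most $\mu$. Then for $0<t\le1$, the norm of the sum exceeds $(1+t)\mu$ with probability at most $Le^{-t^2\mu/(3B)}$.

Apply it to the matrices $(\psi_j(X_i)\psi_{j'}(X_i))_{j,j'}$, replaced by zero unless $X_i$ is typical and central. By \eqref{eq:atoms} and \eqref{eq:sections} we may take $\mu=(1+o(1))n\kappa$. We may also take $B=LN^{(1-\zeta)/2+o(1)}$. Since $L\le n\kappa R$, we have $\mu/B\ge N^{\zeta/2+o(1)}$. Taking $t=1/\log n$, we conclude that with probability $1-o(1)$,
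\[
\textstyle\sum_{i\ \rm central}\big(\sum_{j\in S}\psi_j(X_i)\big)^2\le(1+o(1))\,n\kappa s\qquad\text{for all }S .
\]

By \eqref{eq:rem}, the sum of $r(X_i)^2$ over central points is $o(n\kappa\lambda^2L)$ in probability. Together with \eqref{eq:snr}, this shows that with probability $1-o(1)$,
\[
\tfrac12\|D_S\|_2^2\le((1-\epsilon)^2+o(1))\,s\log M\qquad\text{for all }S .
\]
Except with probability $2^Le^{-2L}$, the last term of \eqref{eq:lr} is at most $2\sqrt L\,\|D_S\|_2$ for all $S$. This is $o(s\log M)$ because $M\to\infty$.

\medskip\noindent\emph{From decoding to risk.}
By these bounds and \eqref{eq:tails}, we have $dP/dQ_S\le M^{(1-\epsilon/2)s}$ for all $S$, outside an event of probability $C\sqrt\zeta/(\alpha\epsilon)+o(1)$. Summing over $S$,
\[
P(\text{at least $s$ guesses are correct})\le C\sqrt\zeta/(\alpha\epsilon)+o(1)+2^LM^{-\epsilon s/2}.
\]
The last term tends to zero. Letting $\zeta\to0$ and then $\alpha\to0$ proves \eqref{eq:nothing}.

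Draw a second code from the posterior distribution, and let $f'$ be its version of $f^\circ$. The Bayes risk for estimating $f^\circ$ is $\E\|f^\circ\|^2-\E\langle f^\circ,f'\rangle$. The first term is $(1+o(1))R$. By \eqref{eq:nothing} and the inner product bounds above, the second is at most $\lambda^2(o(L)+L^2n^{-2})=o(R)$. By \eqref{eq:rem}, the Bayes risk for estimating $f$ is also at least $(1-o(1))R$. Since $\epsilon$ is arbitrary, this proves \eqref{eq:main}.

It remains to rule out that $R_{n,d}(\F)/R^*\to0$ along a subsequence with $a\asymp d$. On such a subsequence $d=o(n)$, $\Gamma\to\infty$ and $v_0^2\asymp d/\ell$. Let $\omega=\min\{\sqrt\ell,R^*/R_{n,d}(\F)\}\to\infty$. Restricting to functions of the first $d'=\lceil d/\omega\rceil$ coordinates cannot increase the minimax risk. For $d'$, conditions \eqref{eq:cond1} and \eqref{eq:cond2} still hold and $a/d'\to\infty$. The value of $H$ falls by a factor $O(\omega)$, and $\kappa$ changes by a factor $1+o(1)$. So \eqref{eq:main} gives $R_{n,d}(\F)\gtrsim R^*/\sqrt\omega$, which contradicts the choice of $\omega$.
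\end{proof}

\section{Implications for metric entropy}

Let $\mathcal N(\epsilon)$ be the $\epsilon$-packing number of $\F$ in $L_2$. In the white noise model, one observes $\langle f,h\rangle+n^{-1/2}G(h)$ for every $h\in L_2$, where $G$ is a centered Gaussian process with covariance $\langle h,h'\rangle$. The Kullback--Leibler divergence between any two targets is the same in this model as in the regression model. Nevertheless the risks differ.

\begin{corollary}\label{cor:entropy}
Assume \eqref{eq:cond1} and \eqref{eq:cond2}. If $n\epsilon^2\le\log\mathcal N(\epsilon)$, then $\epsilon^2=O(\sqrt\kappa\,R_{n,d}(\F))$. If $a/d\to0$ or $a/d\to\infty$, the minimax risk for $\F$ in the white noise model is $(1+o(1))\sqrt\kappa\,R_{n,d}(\F)$.
\end{corollary}

\begin{proof}
By \eqref{eq:orth}, Lemma \ref{lem:width} applies to $G(\phi_\ell(\theta\cdot x))$, so $\E\sup_{\F}G\le w_nv_1\sqrt H$. Sudakov's minoration gives $\epsilon^2\log\mathcal N(\epsilon)=O(v_1^2H)$. Hence $n\epsilon^2\le\log\mathcal N(\epsilon)$ forces $\epsilon^2=O(N^{-1/2})$, and $N^{-1/2}=\sqrt\kappa\,R^*$.

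In white noise, the argument for \eqref{eq:basic} shows that least squares over $\F$ has risk at most $w_nN^{-1/2}$. For the lower bound, use the same prior with $N^{-1/2}$ in place of $R^*$, so that $n\lambda^2/2\sim(1-\epsilon)^2\log M$. Let $Q_S$ have drift $\lambda\sum_{j\notin S}\psi_j$. Then $\log(dP/dQ_S)=\frac12\|D_S\|^2+G(D_S)$, where $D_S=\sqrt n(\lambda\sum_{j\in S}\psi_j+r)$. By \eqref{eq:sections} and \eqref{eq:rem}, $\frac12\|D_S\|^2\le((1-\epsilon)^2+o(1))s\log M$ for all $S$, with probability $1-o(1)$. The rest of the proof is unchanged.
\end{proof}

Thus, in these two regimes, regression and white noise have asymptotically equal risks exactly when $\ell\le(\frac14+o(1))\log N$. When $\ell/\log n\to\infty$, the entropy equation gives the wrong order.

\section{Implications for least squares}\label{sec:ls}

For bounded activation functions, a standard estimator is least squares with an $\ell_1$ penalty on the outer parameters \cite{KB16}. For the present nets it fails, because the tail of a ridge function can fit one observation at almost no cost.

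\begin{theorem}\label{thm:ls}
Assume \eqref{eq:cond1} and $\Gamma\to\infty$. With probability tending to one, uniformly over $f\in\F$, some net \eqref{eq:net} with $\|c\|_1\le1/n$ interpolates the data. On this event, for every $\lambda>0$, every minimizer $\hat f$ of $\sum_i(Y_i-f_c(X_i))^2+\lambda\|c\|_1$ over the nets \eqref{eq:net} satisfies $\|\hat f\|\le1/n$.
\end{theorem}

\begin{proof}
First we find $z=O(\sqrt{\log n})$ with $|\phi_\ell(z)|\ge n^5$. Suppose that $\ell\ge16\log n$. By Lemma \ref{lem:arcsine}, the set $5\sqrt{\log n}<|z|\le6\sqrt{\log n}$ carries a share $n^{-o(1)}$ of $\E\phi_\ell^2(Z)$. Its probability is at most $n^{-25/2}$, so it contains such a $z$. If $\ell<16\log n$, take $z=(2+e^{5/c_0})\sqrt\ell$. The zeros of $\phi_\ell$ lie in $[-2\sqrt\ell,2\sqrt\ell]$, so $\phi_\ell(z)\ge e^{5\ell/c_0}\ell^{\ell/2}/\sqrt{\ell!}\ge n^5$.

Let $s(x)$ be the Euclidean norm of the $m=\lfloor v_0^2\rfloor$ coordinates of $x$ that are largest in magnitude. This function is $1$-Lipschitz. Taking the largest coordinate in each of $m$ groups of size $\lfloor d/m\rfloor$ shows that $\E s(X)\ge\sqrt{\Gamma\log n}/C$. By Gaussian concentration, $\min_is(X_i)\ge|z|$ with probability $1-o(1)$. The unit sphere on any $m$ coordinates lies in $\Theta_{v_0}$ and is connected. So we can choose $\theta_i\in\Theta_{v_0}$, depending only on $X_i$, with $\theta_i\cdot X_i=z$ whenever $s(X_i)\ge|z|$.

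Consider the matrix with entries $\phi_\ell(\theta_j\cdot X_i)$. Its off-diagonal entries have mean square one, and $\E Y_i^2\le n+1$. By Markov's inequality, with probability $1-o(1)$ all these entries and all the $Y_i$ are at most $n^2$ in magnitude. The diagonal entries are at least $n^5$ in magnitude. So the matrix is diagonally dominant, and the interpolating coefficients satisfy $\|c\|_1\le n^3/(n^5-n^3)\le1/n$.

A penalized minimizer has outer norm no larger than that of an interpolant, and $\|f_c\|\le\|c\|_1$.
\end{proof}

\noindent\textbf{Remark.} The unbiasedness of $S_\theta$ relies on all terms having the same degree. Two enlargements of $\F$ show that some such restriction is needed.

First allow arbitrary shifts $\phi_\ell(\theta\cdot x-t)$. For $1\le m\le\ell$, choose $\alpha_0,\dots,\alpha_\ell$ with $\sum_i\alpha_ii^k=\I\{k=m\}$ for $0\le k\le\ell$. Then $\sum_i\alpha_i\phi_\ell(z-it)=(-t)^m\phi_\ell^{(m)}(z)/m!$. Since $t$ is arbitrary and the class is convex and symmetric, it contains the span of the $\phi_j(\theta\cdot x)$ with $j<\ell$. As $\Theta_{v_0}$ contains an open piece of the sphere, this span is the space of all polynomials of degree less than $\ell$. Its dimension exceeds $n$, so the minimax risk is infinite.

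Next allow no shifts, but all degrees up to $\ell\ge20\log n$, with $v_1\ge1$. With $s^2=2\log n$, we have $e^{sz-s^2}=\sum_j\sqrt{\pi_j}\,\phi_j(z)$, where $\pi$ is the Poisson law with mean $s^2$. This function has $L_2$ norm one and $L_1$ norm $1/n$, and $\sum_j\sqrt{\pi_j}\le C\sqrt s$. The terms beyond degree $\ell$ have norm at most $n^{-13}$. Dropping them and dividing by $C\sqrt s$ gives a member $f$ of the class with $\|f\|^2\asymp1/s$ and $n\E|f(X)|\to0$. The laws of the data under $f$ and under zero then merge in total variation. So the minimax risk is at least of order $1/\sqrt{\log n}$, even when $d=1$.

\section{Discussion}

The degree enters the risk in two ways. It raises the effective dimension of the inner parameter from $v_0^2$ to $\ell(v_0-1)^2$, and it lowers the effective sample size from $n$ to $\kappa n$.

The second effect has an informal reading in terms of channel capacity. Under our prior, an observation acts like one use of a Gaussian fading channel with average power $R$ and a gain that behaves like $\phi_\ell^2(Z)$. Such a channel conveys about $\frac12\E\log(1+R\phi_\ell^2(Z))$ nats, whereas the Kullback--Leibler bound credits it with $R/2$. The logarithm saturates where $Re^{z^2/2}\approx1$, that is, at $z^2\approx\log N$. This is why the cutoff lies well inside the range $z^2\le2\log n$ of the sample.

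Some cases remain open. When $a\asymp d$ we have found only the order of the risk. Degrees $o(\log n)$ and degrees that grow as a power of $n$ are not covered, and condition \eqref{eq:cond2} is slightly stronger than the dimension condition behind \eqref{eq:KB}. Our estimator solves a convex program over a very large dictionary, and we do not know what risk can be attained in polynomial time.

\end{document}
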